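# COMPONENTWISE ERROR BOUNDS FOR STRUCTURED LEAST SQUARES PROBLEMS VIA VOLUME-SAMPLED SKELETONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro-González, Ceballos, Dopico, and Molera proved that an accurate rank-revealing decomposition of $A\in\mathbb C^{m\times n}$ yields the minimum 2-norm solution $x_0$ of $\min_x\|b-Ax\|_2$ with an error of order $\mathtt u\|A^\dagger\|_2\|b\|_2$, where $\mathtt u$ is the unit roundoff. This says nothing about small entries of $x_0$, and it can deteriorate without bound when the equations are weighted. We prove a componentwise guarantee under a stronger hypothesis, which holds whenever the minors of $A$ can be computed with small relative errors. The matrix $A^\dagger$ is an average of the inverses of the maximal nonsingular submatrices of $A$. Let $H$ be the same average of their entrywise absolute values. We give a randomized algorithm that, with probability at least $1-4\delta$, achieves $|\widehat x_0-x_0|\le\mathtt u\,\mathrm{poly}(m,n,1/\delta)\,H|b|$ for all $b$, provided $\mathtt u$ is below an inverse polynomial in $m,n,1/\delta$. The shape and rank of $A$ are arbitrary. Up to the polynomial, this bound implies the normwise one, and it can be arbitrarily smaller. The polynomial has high degree; for full column rank we also prove a first order bound in the mean with a factor of low degree. For $m\ge n$, the cost is $O(mn^2+mn\log(1/\delta))$ flops for weighted Cauchy matrices with distinct complex nodes and weighted Vandermonde matrices with distinct nonnegative nodes. The main tool is a new triangle inequality for volume sampling.

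**Key words.** least squares problems, componentwise error bounds, Moore-Penrose pseudo-inverse, volume sampling, structured matrices

**AMS subject classifications.** 65F20, 65G50, 15A09, 15B05, 68W20

## 1. Introduction

Many structured matrices are so ill conditioned that backward stable algorithms return no correct digits, although their parameters allow much more accurate computations [9, 10]. For least squares (LS) problems, the reference result is due to Castro-González, Ceballos, Dopico, and Molera [6, Theorem 5.2]. Suppose that a rank-revealing decomposition (RRD) $A=X_0DY_0$ is known, with small normwise errors in $X_0,Y_0$ and small entrywise relative errors in the diagonal matrix $D$. Their algorithm computes $x_0=A^\dagger b$ with

$$\|\widehat x_0-x_0\|_2\le\mathtt u\,p(m,n)\big(\kappa_2(Y_0)\|x_0\|_2+\kappa_2(X_0)\|A^\dagger\|_2\|b\|_2\big)+O(\mathtt u^2),\tag{1.1}$$

where $p$ grows moderately. The condition number of $A$ is absent. However, (1.1) gives the same absolute error to every entry of $x_0$, and it multiplies every entry of $b$ by $\|A^\dagger\|_2$. Giving a single equation a large weight can make the bound arbitrarily large while $x_0$ stays bounded.

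The normwise perturbation theory behind (1.1) was extended to finite perturbations in [7], and algorithms specific to totally positive matrices appear in [16]. Vavasis [17] and Hough and Vavasis [14] obtained normwise bounds independent of the row weights, with constants that depend on the conditioning of the unweighted matrix. The classical componentwise bounds [5, Chapter 1] contain $|A^\dagger||A||x_0|$, which can be huge for the matrices of interest here. Entrywise accurate inverses are available for several classes of square matrices [9, 12], and they give errors of order $\mathtt u|A^{-1}||b|$. We know of no earlier general counterpart of this last bound for structured LS problems.

Our goal is to provide one. Let $r$ be the rank of $A$, and choose sets $S$ of $r$ rows and $T$ of $r$ columns with probability proportional to $|\det A(S,T)|^2$. Place $A(S,T)^{-1}$ in the positions $T\times S$ of an $n\times m$ zero matrix. A formula going back to Jacobi, proved for every rank by Berg [4] (see also [3]), states that $A^\dagger=\mathbb E\,A(S,T)^{-1}$. Define

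$$H=\mathbb E\,\big|A(S,T)^{-1}\big|.$$

Relative errors of size $\mathtt u$ in the exponentially many terms of this formula can change an entry of $x_0$ by the corresponding entry of $\mathtt uH|b|$. We reach this accuracy, up to a polynomial factor, from a single random pair $(S,T)$. There are two stages.

1. Sample $(S,T)$ and compute, with small entrywise relative errors, the *skeleton* formed by $A(S,T)^{-1}$, $A(:,T)A(S,T)^{-1}$, and $A(S,T)^{-1}A(S,:)$.
2. Apply the pseudo-inverses of the two rectangular factors through their normal equations, eliminating the unknowns in random order.

Theorem 5.2 shows that, if $\mathtt u$ is below an inverse polynomial in $m,n,1/\delta$, then with probability at least $1-4\delta$,

$$|\widehat x_0-x_0|\le\mathtt u\,\mathrm{poly}(m,n,1/\delta)\,H|b|\qquad\text{for all }b.\tag{1.2}$$

There is no second order term. This matters because a normwise remainder, however high its order, can exceed the small entries of $H|b|$. Bound (1.2) implies (1.1) up to a polynomial factor, with no condition numbers of factors. For nonsingular $A$ we have $H=|A^{-1}|$, and for full column rank $H|b|$ is bounded uniformly over all row weights. In the latter case $H$ is also sharp in the mean for the data that the algorithm uses (Proposition 4.3).

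The difficulty is that rounding errors travel along chains of entries, and each chain must be compared with one entry of $H$, which may be exponentially small. Theorem 3.4 makes this comparison with only a polynomial loss. It is a quantitative form of the transitivity of connectivity in a matroid. The closest result we know is the triangle inequality for maximal circuit ratios in [8], which concerns maxima rather than means and has the opposite direction. Reducing an LS problem to a matrix that contains an identity block is classical [5, Section 2.5], and volume sampling for regression is studied in [2, 11].

The result has three limitations. The algorithm is randomized. The polynomial in (1.2) has high degree, although Theorem 5.2-(b) gives a first order companion of low degree for full column rank. Finally, an accurate skeleton is a stronger hypothesis than an accurate RRD, and it excludes some classes covered by [6]. Some strengthening is unavoidable. For $A=[1,\ t]^T$ and $b=[0,\ 1]^T$ we have $x_0=t/(1+t^2)$ and $H|b|=|x_0|$, yet $[1,\ 0]^T\cdot1\cdot1$ is an accurate RRD for every real $t$ with $|t|<\mathtt u$.

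The paper is organized as follows. Section 2 collects basic facts, and Section 3 proves the triangle inequality. Section 4 derives perturbation results, which are used in Section 5 to analyze the algorithm. Section 6 treats classes of structured matrices, and Section 7 concludes.

## 2. Preliminaries and basic concepts

Let $A\in\mathbb C^{m\times n}$ have rank $r\ge1$, and put $N=\max\{m,n\}$ and $P=AA^\dagger$. Absolute values and inequalities between matrices are entrywise. We write $S-k+i$ for $(S\setminus\{k\})\cup\{i\}$.

A *row basis* $S$ is a set of indices of $r$ independent rows, and a *column basis* $T$ is defined likewise. If $A=F_1F_2$ is a full rank factorization, then $\det A(S,T)=\det F_1(S,:)\det F_2(:,T)$. Under the *volume distribution* $\Pr(S,T)\propto|\det A(S,T)|^2$, the sets $S$ and $T$ are therefore independent random bases. Moreover, $\Pr(S)\propto|\det F(S,:)|^2$ for any $m\times r$ matrix $F$ with the column space of $A$. All expectations refer to this distribution.

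The skeleton of $A$ at $(S,T)$ consists of

$$Z=A(S,T)^{-1},\qquad X=A(:,T)Z,\qquad Y=ZA(S,:).$$

Their rows and columns keep the labels that they have in $A$. When matrices are added or averaged, missing labels are filled with zeros. In that situation $X$, $Z$, and $Y$ have sizes $m\times m$, $n\times m$, and $n\times n$. We use two known facts, from [4] and [15] respectively:

$$\mathbb EZ=A^\dagger,\qquad\Pr(C\subseteq S)=\det P(C,C).\tag{2.1}$$

**LEMMA 2.1.** *The matrix $X$ depends only on $S$, and $Y^*$ is the factor $X$ of $A^*$. With $B=X^*X$,*

$$A^\dagger=Y^\dagger ZX^\dagger,\qquad X^\dagger=P(S,:),\qquad B^{-1}=P(S,S).$$

*The matrix $\mathbb E|X|$ is symmetric.*

*Proof.* We have $X=F_1F_1(S,:)^{-1}$ and $Y=F_2(:,T)^{-1}F_2$. Hence $A=XZ^{-1}Y$ with factors of rank $r$, which gives the formula for $A^\dagger$. The next two formulas follow from $P=XB^{-1}X^*$ and $X(S,:)=I$.

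Take $F_1$ with orthonormal columns and put $d(S)=|\det F_1(S,:)|$. Then $\Pr(S)=d(S)^2$, and Cramer's rule gives $|X_{ik}|=d(S-k+i)/d(S)$ for $k\in S$, $i\notin S$. Thus

$$\mathbb E|X_{ik}|=\sum_Ud(U+i)\,d(U+k)\qquad(i\ne k),\tag{2.2}$$

where $U$ ranges over the sets of $r-1$ rows that avoid $i$ and $k$. □

In the next lemma and in Section 3 up to Theorem 3.4, $A$ has full column rank. For the purpose of induction we allow $n=0$, with $S=\emptyset$. Given a row $v\in\mathbb C^{1\times n}$ and a column $f\in\mathbb C^m$, define

$$y^S=vZ,\qquad w^S=f-Xf,\qquad\phi^S=vZf,$$

with $X$ and $Z$ filled with zeros. Thus $y^S$ is supported on $S$, and $w^S$ vanishes on $S$. By (2.1), their means are $y=vA^\dagger$ and $w=(I-P)f$.

Let $\chi_k$ be the indicator of $k\in S$. It has mean $P_{kk}$ and variance $\sigma_k^2=P_{kk}(1-P_{kk})$. Since $\sum_{k\ne l}|P_{kl}|^2=\sigma_l^2$,

$$|P_{kl}|\le\sigma_l\le\tfrac12\qquad(k\ne l).\tag{2.3}$$

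We write $\operatorname{Cov}(g,h)=\mathbb E(gh)-\mathbb Eg\,\mathbb Eh$. Part (b) below is an entrywise form of the second moment bounds in [2, 11].

**LEMMA 2.2.** (a) *For every $l$, $\operatorname{Cov}(\phi^S,\chi_l)=y_lw_l$. For $k\ne l$,*

$$\operatorname{Cov}(y_k^S,\chi_l)=-y_lP_{lk},\quad\operatorname{Cov}(w_k^S,\chi_l)=-P_{kl}w_l,\quad\operatorname{Cov}(\chi_k,\chi_l)=-|P_{kl}|^2.$$

(b) *For every $a$, $\mathbb E|y_a^S|^2\le\|y\|_2^2$ and $\mathbb E|w_a^S|^2\le\|w\|_2^2$. Consequently,*

$$\operatorname{Var}|y_a^S|\le\sum_{k\ne a}|y_k|^2,\qquad\operatorname{Var}|w_a^S|\le\sum_{k\ne a}|w_k|^2.\tag{2.4}$$

*Proof.* (a) Multiply row $l$ of $[A\ f]$ by $\sqrt\lambda$. This leaves $\phi^S$ unchanged and multiplies the unnormalized probability of $S$ by $\lambda^{\chi_l}$. So the derivative of the mean of $\phi^S$ at $\lambda=1$ is $\operatorname{Cov}(\phi^S,\chi_l)$. By (2.1), that mean is $v(A^*\Lambda A)^{-1}A^*\Lambda f$ with $\Lambda=I+(\lambda-1)e_le_l^T$, and its derivative is $y_lw_l$. The other formulas follow by choosing $f=e_k$, or $v=A(k,:)$, or both.

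(b) For $a\in S$, the number $|\det A(S,:)\,y_a^S|$ is the modulus of the determinant with rows $A(S-a,:)$ and $v$. By the Cauchy–Binet formula, the sum of the squares of these numbers is at most

$$\det(A^*A+v^*v)-\det(A^*A)=\det(A^*A)\|y\|_2^2.$$

For $a\notin S$, the number $|\det A(S,:)\,w_a^S|$ is the modulus of the minor of $[A\ f]$ on the rows $S+a$. The sum of these squares is at most $\det([A\ f]^*[A\ f])=\det(A^*A)\|w\|_2^2$. Divide both bounds by $\det(A^*A)$. Finally, (2.4) follows from $\mathbb E|y_a^S|\ge|y_a|$ and $\mathbb E|w_a^S|\ge|w_a|$. □

**DEFINITION 2.3.** *A matrix $A$, of any rank, has $\epsilon$-accurate skeletons if one pair of bases is known and if, for every pair of bases, we can compute $\widehat X,\widehat Z,\widehat Y$ such that*

$$|\widehat X-X|\le\epsilon|X|,\qquad|\widehat Z-Z|\le\epsilon|Z|,\qquad|\widehat Y-Y|\le\epsilon|Y|.$$

We work in the standard model of floating point arithmetic [13, Section 2.2], without overflow or underflow. Uniform random numbers are available with resolution $\mathtt u$.

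## 3. A triangle inequality for volume sampling

Fix a constant $c\in\mathbb C$ and put

$$M=\mathbb E|\phi^S-c|.$$

We will bound $\mathbb E|y_a^S|\,\mathbb E|w_a^S|$ by a polynomial multiple of $M$. The proof reveals the indicators $\chi_l$ one at a time, always at an index $l\ne a$ where $|y_l|$, or $|w_l|$, is largest. By (2.4), that entry controls the remaining fluctuation. We first record that conditioning preserves the problem, as is standard for determinantal measures [15].

**LEMMA 3.1.** *Condition on a value of $\chi_l$ that has positive probability. Then $(\chi_k,y_k^S,w_k^S)_{k\ne l}$ and $\phi^S$ have the joint distribution given by a triple $(\widetilde A,\widetilde v,\widetilde f)$ with $m-1$ rows and full column rank, apart from a constant added to $\phi^S$.*

*Proof.* If $\chi_l=0$, delete row $l$ of $[A\ f]$.

If $\chi_l=1$, row $l$ of $A$ is nonzero. Multiplying $A$ and $v$ on the right by a nonsingular matrix changes none of the random variables, so assume $A(l,:)=e_n^T$. Obtain $\widetilde A$ by deleting row $l$ and column $n$ of $A$, obtain $\widetilde v$ by deleting $v_n$, and obtain $\widetilde f$ by deleting entry $l$ of $f-f_lA(:,n)$. Then $|\det A(S,:)|=|\det\widetilde A(S-l,:)|$. The first $n-1$ equations of $y^SA=v$ are the equations that define $y^{S-l}$ for the new triple. In $A(S,:)x=f(S)$, equation $l$ gives $x_n=f_l$, and the others form the new square system. Hence the residuals agree, and $\phi^S$ differs by $v_nf_l$. □

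Primes will denote quantities conditional on $\chi_l$. In particular, $M'=\mathbb E'|\phi^S-c|$ has mean $M$. By Lemma 3.1, any inequality valid for all problems with $m-1$ rows and all constants $c$ applies to the primed quantities.

Put $\xi=(\chi_l-P_{ll})/\sigma_l^2$ if $\sigma_l>0$, so that $\mathbb E|\xi|=2$ and $\mathbb E\xi^2=\sigma_l^{-2}$. Put $\xi=0$ if $\sigma_l=0$. Every function $g$ of $S$ satisfies

$$\mathbb E'g=\mathbb Eg+\xi\operatorname{Cov}(g,\chi_l).\tag{3.1}$$

For $k\ne l$, Lemma 2.2-(a) therefore gives

$$y_k'=y_k-\xi y_lP_{lk},\qquad w_k'=w_k-\xi P_{kl}w_l.\tag{3.2}$$

**LEMMA 3.2.** *For every $k$, $|y_kw_k|\le M$. For $k\ne l$, $|y_kP_{kl}w_l|\le2M$.*

*Proof.* The first bound follows from $y_kw_k=\mathbb E[(\phi^S-c)(\chi_k-P_{kk})]$. For the second we may assume $\sigma_l>0$, by (2.3). Let $\alpha=|y_kP_{kl}w_l|$ and $\widetilde\alpha=|y_lP_{lk}w_k|$. By (3.2),

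$$\xi y_kP_{kl}w_l=y_kw_k-y_k'w_k'+\xi^2|P_{kl}|^2y_lw_l-\xi y_lP_{lk}w_k.$$

Take absolute values and expectations, and use $|y_k'w_k'|\le M'$ and (2.3). This gives $2\alpha\le3M+2\widetilde\alpha$. Also,

$$\alpha\widetilde\alpha=|y_kw_k|\,|y_lw_l|\,|P_{kl}|^2\le M^2/4.$$

If $\alpha>2M$, then $\widetilde\alpha>M/2$ and $\alpha\widetilde\alpha>M^2$, a contradiction. □

**LEMMA 3.3.** *If $a\ne k$ and $h=|w_a^S|$, then*

$$|y_k\operatorname{Cov}(h,\chi_k)|\le10\,m^{3/2}\sigma_kM.$$

*Proof.* We first prove, by induction on $m\ge2$, that

$$|y_k\operatorname{Cov}(h,\chi_k)|\le\tfrac52m^{3/2}M.\tag{3.3}$$

Let $l$ maximize $|w_l|$ over $l\ne a$. By (2.4), $s:=(\operatorname{Var}h)^{1/2}\le\sqrt m\,|w_l|$.

If $l=k$, the left side of (3.3) is at most $\frac12s|y_k|\le\frac12\sqrt m\,M$, by Lemma 3.2. This covers $m=2$.

Otherwise, condition on $\chi_l$. The law of total covariance and (3.1) give

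$$\operatorname{Cov}(h,\chi_k)=\mathbb E\operatorname{Cov}'(h,\chi_k)-(\mathbb E\xi^2)\operatorname{Cov}(h,\chi_l)|P_{kl}|^2.$$

The last term has modulus at most $s|P_{kl}|$, by (2.3) and $|\operatorname{Cov}(h,\chi_l)|\le s\sigma_l$. Using (3.2), we get

$$|y_k\operatorname{Cov}(h,\chi_k)|\le\mathbb E|y_k'\operatorname{Cov}'(h,\chi_k)|+|y_lP_{lk}|\,\mathbb E|\xi\operatorname{Cov}'(h,\chi_k)|+s|y_kP_{kl}|.$$

We bound the three terms in turn.

1. Since $l\notin\{a,k\}$, the induction hypothesis bounds the first by $\frac52(m-1)^{3/2}M$.
2. We have $|\operatorname{Cov}'(h,\chi_k)|\le\frac12(\operatorname{Var}'h)^{1/2}$ and $\mathbb E\operatorname{Var}'h\le s^2$. By the Cauchy–Schwarz inequality and (2.3), the second is at most $\frac12s|y_l|\le\frac12\sqrt m\,M$.
3. The third is at most $\sqrt m\,|y_kP_{kl}w_l|\le2\sqrt m\,M$.

Their sum is at most $\frac52m^{3/2}M$, which proves (3.3).

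It remains to gain the factor $\sigma_k$, which we may assume positive. Multiply row $k$ of $[A\ f]$ by $\theta=((1-P_{kk})/P_{kk})^{1/2}$. The event $k\in S$ now has probability $1/2$. The distributions conditional on $\chi_k$ and the functions $h$ and $\phi^S$ are unchanged, while $y_k^S$ is divided by $\theta$. So $y_k$ becomes $y_k/(2\sigma_k)$, and the covariance is divided by $4\sigma_k^2$. The new $M$ is the arithmetic mean of its two conditional values, which is at most $M/(2\sigma_k^2)$. Applying (3.3) to the scaled problem proves the lemma. □

Theorem 3.4 is the main result of this section.

**THEOREM 3.4.** *Let $A\in\mathbb C^{m\times n}$ have full column rank. For all $v$, $f$, $c$, and every row index $a$,*

$$\mathbb E|y_a^S|\;\mathbb E|w_a^S|\le10\,m^3\,\mathbb E|\phi^S-c|.$$

*Proof.* Put $g=|y_a^S|$ and $h=|w_a^S|$, and use induction on $m$. If $m=1$, then $S$ is deterministic and $gh=0$.

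If $m\ge2$, let $l$ maximize $|y_l|$ over $l\ne a$, and condition on $\chi_l$. By (3.1),

$$\mathbb Eg\,\mathbb Eh=\mathbb E(\mathbb E'g\,\mathbb E'h)-(\mathbb E\xi^2)\operatorname{Cov}(g,\chi_l)\operatorname{Cov}(h,\chi_l).$$

The first term is at most $10(m-1)^3M$ by induction. The second vanishes if $\sigma_l=0$. Otherwise, (2.4) gives $|\operatorname{Cov}(g,\chi_l)|\le\sigma_l\sqrt m\,|y_l|$, and Lemma 3.3 bounds the modulus of the second term by $10m^2M$. Finally, $(m-1)^3+m^2\le m^3$. □

From now on, $A$ has any rank $r\ge1$. Recall that $H=\mathbb E|Z|$. Let $G$ and $\widetilde G$ be the symmetric matrices obtained from $\mathbb E|X|$ and $\mathbb E|Y|$ by replacing their diagonal entries by ones. Since $X_{kk}=\chi_k$, we have $\mathbb E|X|\le G$, and likewise $\mathbb E|Y|\le\widetilde G$.

**COROLLARY 3.5.** *Let $\tau=10N^3$. For all indices,*

$$G_{ik}G_{kl}\le\tau G_{il},\quad H_{ik}G_{kl}\le\tau H_{il},\quad\widetilde G_{ik}H_{kl}\le\tau H_{il},\quad\widetilde G_{ik}\widetilde G_{kl}\le\tau\widetilde G_{il}.$$

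*Proof.* The first two inequalities are trivial if $k=l$. For $k\ne l$, fix $T$ and apply Theorem 3.4 to $A(:,T)$ with $f=e_l$, $c=0$, and $a=k$. Then $w_k^S=-X_{kl}$ and $\phi^S=y_l^S$, so

$$(\mathbb E|y_k^S|)\,G_{kl}\le\tau\,\mathbb E|y_l^S|.$$

Taking for $v$ the unit rows and averaging over $T$ gives the second inequality. Taking $v=A(i,T)$ gives the first if $i\ne k$, and the case $i=k$ is trivial. The last two follow from the first two applied to $A^*$. □

## 4. Perturbation results for least squares problems

### 4.1. Perturbation of the normal equations of a random skeleton

For a matrix $K$ with labelled rows and columns, define

$$\|K\|_*=\tau\sum_{i,l}\frac{|K_{il}|}{W_{il}}.$$

Here $W=G$ if both labels are row indices of $A$, $W=\widetilde G$ if both are column indices, and $W=H$ if $K$ is labelled like $A^\dagger$. We set $0/0=0$ and $t/0=\infty$ for $t>0$.

This is a norm on the subspace where it is finite. It is monotone in $|K|$, so it does not increase on passing to a submatrix. In the first two cases $\|K^*\|_*=\|K\|_*$. Corollary 3.5, applied to each term of a matrix product, gives

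$$\|K_1K_2\|_*\le\|K_1\|_*\|K_2\|_*.\tag{4.1}$$

The definition also gives $|K|\le\tau^{-1}\|K\|_*W$. Fix $0<\delta<1/4$ and put

$$\beta=\tau N^2/\delta=10N^5/\delta.\tag{4.2}$$

List $S$ in uniformly random order as $s_1,\dots,s_r$. For $0\le t\le r$, put $J=\{s_1,\dots,s_t\}$ and $C=S\setminus J$. For a matrix $K$ labelled by $S\times S$, denote its Schur complement by

$$\Sigma_t(K)=K(C,C)-K(C,J)K(J,J)^{-1}K(J,C).$$

With $B=X^*X$, define

$$V_t=\begin{bmatrix}-B(J,J)^{-1}B(J,C)\\I\end{bmatrix},\qquad\Pi_t=\mathbb E(X\mid s_{t+1},\dots,s_r).$$

Thus $\Pi_0=X$ and $\Pi_r=P$. The next lemma shows that these conditional means control the whole elimination process on $B$.

**LEMMA 4.1.** *For every $t$,*

$$B(J,J)^{-1}=\Pi_t(J,J),\quad XV_t=\Pi_t(:,C),\quad V_t=\Pi_t(S,C),\quad\Sigma_t(B)=(XV_t)^*(XV_t).$$

*Moreover, with probability at least $1-\delta$,*

$$\max_{0\le t\le r}\|\Pi_t\|_*\le\beta.\tag{4.3}$$

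*Proof.* Fix the ordered sample $S$, and write $X_J=X(:,J)$ and $X_C=X(:,C)$. The matrix $\Pi_t$ is the mean of the factor $X$ over the bases $S'=C\cup J'$, under the volume distribution conditioned on $C\subseteq S'$.

Since $X(C,J)=0$ and $X(C,C)=I$, we have $|\det X(S',:)|=|\det X_J(J',:)|$. So $J'$ has the volume distribution of $X_J$. The factor associated with $S'$ maps $f$ to the vector in the column space of $A$ that agrees with $f$ on $S'$. That vector is

$$X_Cf(C)+X_J\,X_J(J',:)^{-1}g(J'),\qquad g=f-X_Cf(C).$$

By (2.1) for $X_J$,

$$\Pi_tf=X_Cf(C)+X_JB(J,J)^{-1}X_J^*\big(f-X_Cf(C)\big).$$

Taking unit vectors for $f$ gives the first two identities. The third follows from $X(S,:)=I$, and the fourth from $\Sigma_t(B)=V_t^*BV_t$.

The sequence $\Pi_r,\dots,\Pi_0$ is a martingale, so its norms form a nonnegative submartingale. Since $\mathbb E\|\Pi_0\|_*\le\tau m^2\le\delta\beta$, Doob's maximal inequality gives (4.3). □

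**LEMMA 4.2.** *Assume (4.3), and let $\Delta$ be labelled by $S\times S$ with $\|\Delta\|_*\le1/(2\beta)$. Then, for every $t$, the matrix $(B+\Delta)(J,J)$ is nonsingular, and*

$$\|(B+\Delta)(J,J)^{-1}\|_*\le2\beta,\qquad\|\Sigma_t(B+\Delta)\|_*\le2\beta^2.$$

*Proof.* Lemma 4.1 and (4.1) give $\|B(J,J)^{-1}\|_*\le\beta$, $\|V_t\|_*\le\beta$, and $\|\Sigma_t(B)\|_*\le\beta^2$. Nonsingularity and the first bound follow from the Neumann series.

Congruence by the block unit upper triangular matrix whose second block column is $V_t$ preserves $\Sigma_t$. Since $B(J,:)V_t=0$, it yields

$$\Sigma_t(B+\Delta)=\Sigma_t(B)+V_t^*\Big(\Delta-\Delta(:,J)\,(B+\Delta)(J,J)^{-1}\Delta(J,:)\Big)V_t.$$

The norm of this matrix is at most $\beta^2(1+\|\Delta\|_*+2\beta\|\Delta\|_*^2)\le2\beta^2$. □

### 4.2. Sensitivity of the pseudo-inverse to the skeleton

The errors allowed by Definition 2.3 already produce, in the mean, changes of size $\epsilon H$ in the pseudo-inverse.

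**PROPOSITION 4.3.** *Let $r=n$. Let $c_{ji}(S)$ be the largest modulus of the derivative of $(ZX^\dagger)_{ji}$ in a complex direction $\Delta X$ with $|\Delta X|\le|X|$. Then $\mathbb Ec_{ji}(S)\ge H_{ji}/2$.*

*Proof.* By Lemma 2.1, $ZB^{-1}=A^\dagger(:,S)$. Differentiating $X^\dagger=B^{-1}X^*$ shows that the derivative of $ZX^\dagger$ is

$$-A^\dagger\,\Delta X\,P(S,:)+A^\dagger(:,S)\,\Delta X^*(I-P).$$

One term is linear in $\Delta X$ and the other is antilinear. Comparing the directions $\Delta X$ and $\sqrt{-1}\,\Delta X$ shows that $c_{ji}(S)$ bounds the $(j,i)$ entry of each term separately.

In the first term perturb only column $i$ of $X$, and in the second only row $i$. Suitable phases give

$$c_{ji}(S)\ge P_{ii}\sum_l|A^\dagger_{jl}||X_{li}|,\qquad c_{ji}(S)\ge(1-P_{ii})\sum_l|A^\dagger_{jl}||X_{il}|.$$

Since $Z=A^\dagger X$,

$$H\le|A^\dagger|\,\mathbb E|X|.\tag{4.4}$$

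As $\mathbb E|X|$ is symmetric, both sums have mean at least $H_{ji}$. Add the two inequalities and take expectations. □

## 5. Algorithm and error analysis

The algorithm evaluates $x_0=Y^\dagger ZX^\dagger b$.

**ALGORITHM 5.1.** (Solution of LS problems via a random skeleton)

*Input:* $A$ with $\epsilon$-accurate skeletons, $b\in\mathbb C^m$, and $0<\delta<1/4$.
*Output:* an approximation $\widehat x_0$ of $A^\dagger b$.

- **Step 1.** Starting from the known bases, repeat the following exchange $O(r\log(r/\delta))$ times: choose $k\in S$ uniformly, choose $l$ with probability proportional to $|X_{lk}|^2$, and replace $k$ by $l$. Do the same for $T$, using $Y^*$. Put $S$ and $T$ in uniformly random order.
- **Step 2.** Compute the skeleton $X,Z,Y$.
- **Step 3.** Form $X^*X$ and $X^*b$. Solve $(X^*X)x_1=X^*b$ by Gaussian elimination without pivoting.
- **Step 4.** Compute $x_2=Zx_1$.
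- **Step 5.** Solve $(YY^*)x_3=x_2$ in the same way, and return $Y^*x_3$. If $r=n$, this step only reorders $x_2$.

Steps 3–5 cost $O((m+n)r^2)$ flops. The cost of Steps 1–2 depends on the structure and is discussed in Section 6.

Let $\gamma$ be a sufficiently large constant multiple of $N\mathtt u$. For small $\gamma$, the following facts hold in real and complex arithmetic [13, Sections 3.5, 3.6, and 9.3].

- **(i)** A computed product $Kx$ equals $(K+\Delta K)x$, with $|\Delta K|\le\gamma|K|$.
- **(ii)** Suppose that an exact elimination step on $K$ subtracts the rank one matrix $R$. The computed step has an error $E$ in the trailing block, with $|E|\le\gamma(|K|+|R|)$. Its contribution to $|\widehat L||\widehat U|$ is at most $(1+\gamma)|R|$, where $\widehat L,\widehat U$ are the computed triangular factors.
- **(iii)** If elimination on $K$ runs to completion, the computed solution of $Kx=g$ satisfies $(K+\Delta K)\widehat x=g$, with $|\Delta K|\le\gamma|\widehat L||\widehat U|$.

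Put $\eta=3(\epsilon+\gamma)$. When $\eta\le1/2$, we have $(1+\epsilon)^2(1+\gamma)\le1+\eta$.

**THEOREM 5.2.** *There is an absolute constant $0<c_0\le1$ with the following property. Let $A\in\mathbb C^{m\times n}$ have rank $r\ge1$ and $\epsilon$-accurate skeletons. Let $0<\delta<1/4$ and $\beta=10N^5/\delta$, and assume $\eta\beta^4\le c_0$.*

(a) *With probability at least $1-4\delta$, Step 1 produces ordered bases for which Algorithm 5.1 runs to completion for every $b$ and satisfies*

$$|\widehat x_0-x_0|\le8\,\eta\,\beta^6\,H|b|.\tag{5.1}$$

(b) *Let $r=n$. For fixed $A$ and $b$, as $\eta\to0$, we have $|\widehat x_0-x_0|\le\eta\,e+O(\eta^2)$. The nonnegative vector $e$ depends on the ordered basis, and its mean under the volume distribution with uniformly random order satisfies*

$$\mathbb Ee\le n(4+2\ln n)\,|A^\dagger|\,G\,\big(|b|+|Ax_0|\big).\tag{5.2}$$

*Proof.* We prove part (a) in four steps.

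1\. *The sample.* The exact exchange in Step 1 drops a uniformly chosen element of $S$, and then adds an element with probability proportional to the probability of the resulting set. This is the down-up walk. Theorem 1 of [1] applies to every distribution on $r$-subsets whose generating polynomial is log-concave on the positive orthant. It states that this walk, started anywhere in the support, is within total variation distance $\theta$ of that distribution after $O(r\log(r/\theta))$ steps.

Here the generating polynomial is a positive multiple of $\det(F_1^*\operatorname{diag}(z)F_1)$, which is log-concave because $\log\det$ is concave. Take $\theta=\delta/4$ for each of the two walks.

Definition 2.3 preserves zero entries, so the computed walks stay on bases. Each computed transition, and each draw in the final ordering, is within total variation distance $O(\eta)$ of the exact one. Hence the law of the ordered bases is within

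$$\delta/2+O(\eta r\log(r/\delta))$$

of the ideal law. Since $r\log(r/\delta)\le\delta\beta^4$, this is at most $\delta$ if $c_0$ is small enough.

Under the ideal law, (4.3) and its analogue for $A^*$ each fail with probability at most $\delta$. Since $\mathbb E\|Z\|_*\le\tau mn$, the same is true of $\|Z\|_*\le\beta$. So all three hold for the computed sample with probability at least $1-4\delta$. We assume them from now on. They do not involve $b$, and by Lemma 2.1 they imply

$$\|X\|_*,\ \|X^\dagger\|_*,\ \|Z\|_*,\ \|Y\|_*,\ \|Y^\dagger\|_*\le\beta.$$

Since $\beta\ge40r$, we also have $14r\eta\beta^3\le1$.

2\. *The elimination.* Let $B_0$ be the computed $X^*X$. Then $|B_0-B|\le\eta|X|^T|X|$, so $\|B_0-B\|_*\le\eta\beta^2$. We claim that the trailing matrix computed after $t$ elimination steps is $\Sigma_t(B_t)$, for a matrix $B_t$ with

$$\|B_t-B\|_*\le(1+6t)\eta\beta^2.$$

Assume this for $t-1$, where $1\le t\le r$. Then $\|B_{t-1}-B\|_*\le6r\eta\beta^2\le1/(2\beta)$. By Lemma 4.2, the next pivot is nonzero, and the exact update

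$$R_t=\Sigma_{t-1}(B_{t-1})-\Sigma_t(B_{t-1})$$

satisfies $\|R_t\|_*\le4\beta^2$. By (ii), the rounding error satisfies $\|E_t\|_*\le6\gamma\beta^2$. It is supported in the trailing block, so $B_t=B_{t-1}+E_t$ proves the claim.

Thus the elimination runs to completion, and $\||\widehat L||\widehat U|\|_*\le5r\beta^2$.

3\. *The pseudo-inverses of the factors.* By (i) and (iii), $\widehat x_1=K_Xb$, where

$$K_X=(B+\Delta)^{-1}(X+\Delta X)^*,\quad|\Delta X|\le\eta|X|,\quad|\Delta|\le\eta\big(|X|^T|X|+|\widehat L||\widehat U|\big).\tag{5.3}$$

In particular, $\|\Delta\|_*\le6r\eta\beta^2\le1/(2\beta)$. Since $K_X-X^\dagger=(B+\Delta)^{-1}\big((\Delta X)^*-\Delta\cdot X^\dagger\big)$, Lemma 4.2 gives

$$\|K_X-X^\dagger\|_*\le2\beta(\eta\beta+6r\eta\beta^3)\le14r\eta\beta^4\le\beta.$$

Step 5 returns $\widehat x_0=K_Y\widehat x_2$, where $K_Y^*$ has the same form as $K_X$, with $Y^*$ in place of $X$ and the same norm bounds on the perturbations. Hence $\|K_Y-Y^\dagger\|_*\le14r\eta\beta^4$.

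4\. *The product.* Step 4 gives $\widehat x_2=\widetilde Z\widehat x_1$ with $|\widetilde Z-Z|\le\eta|Z|$. Thus $\widehat x_0=Kb$ with $K=K_Y\widetilde ZK_X$, and

$$K-A^\dagger=(K_Y-Y^\dagger)\widetilde ZK_X+Y^\dagger(\widetilde Z-Z)K_X+Y^\dagger Z(K_X-X^\dagger).$$

Both $\|\widetilde Z\|_*$ and $\|K_X\|_*$ are at most $2\beta$. By (4.1),

$$\|K-A^\dagger\|_*\le56r\eta\beta^6+2\eta\beta^3+14r\eta\beta^6\le72r\eta\beta^6.$$

Since $\tau\ge10r$, this gives $|K-A^\dagger|\le8\eta\beta^6H$, and (5.1) follows.

For part (b), expand $\widetilde ZK_Xb$ to first order using (5.3). We have $X^\dagger b=(Ax_0)(S)$ and $ZB^{-1}=A^\dagger(:,S)$. The exact triangular factors of $B$ satisfy $|L||U|\le2\sum_{t<n}|\Sigma_t(B)|$. So we may take

$$e=|Z||Ax_0|+|A^\dagger||X|^T|b|+|A^\dagger|\Big(|X|^T|X|+2\sum_{t=0}^{n-1}|\Sigma_t(B)|\Big)|Ax_0|.$$

We know that $\mathbb E|X|^T\le G$, and $\mathbb E|Z|\le|A^\dagger|G$ by (4.4). Since $\sum_{t<n}(n-t)/(t+1)\le n(1+\ln n)$, it suffices to show that

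$$\mathbb E\big(|X|^T|X|\big)\le nG,\qquad\mathbb E|\Sigma_t(B)|\le\frac{n-t}{t+1}\,G.\tag{5.4}$$

In the notation of (2.2), an entry $(i,k)$ of the first mean with $i\ne k$ is

$$\sum_{S\ni i,k}\ \sum_{l\notin S}d(S-i+l)\,d(S-k+l).$$

Each set $U=S-i-k+l$ occurs at most $n-1$ times, so the sum is at most $nG_{ik}$. The entry $(i,i)$ is a sum of terms $d(S-i+l)^2$ in which each basis occurs at most $n$ times, so it is at most $n$.

For the second mean, put $q=n-t$. By (2.1), a given set $C$ occurs with probability $\det P(C,C)/\binom nq$. Lemmas 2.1 and 4.1, together with $V_t=B^{-1}(:,C)\Sigma_t(B)$, give

$$\Sigma_t(B)=P(C,C)^{-1},\qquad\Pi_t(:,C)=P(:,C)P(C,C)^{-1}.$$

Write $C=C'+i$. By block inversion, row $i$ of $\det P(C,C)\,P(C,C)^{-1}$, with the column $i$ placed last, is

$$\det P(C',C')\,\big[-P(i,C')P(C',C')^{-1},\ \ 1\big].$$

Take absolute values and sum over $C'$. For $i\ne k$ this gives

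$$\mathbb E|\Sigma_t(B)_{ik}|\le\frac{\binom n{q-1}}{\binom nq}\,\mathbb E|(\Pi_{t+1})_{ik}|\le\frac{n-t}{t+1}\,G_{ik},$$

where the last step is Jensen's inequality. For $i=k$, the same sum is at most $(n-t)/(t+1)$. This proves (5.4). □

When $\epsilon\le\mathrm{poly}(N)\mathtt u$, part (a) is (1.2). Equivalently, for $0<\theta<1$, an error of at most $\theta H|b|$ requires only $\log_2(1/\theta)+O(\log(N/\delta))$ bits of working precision. For $r=n$, the vectors in (5.1) and (5.2) agree up to a polynomial. Indeed, $|A^\dagger|\le H$, $|P|\le G$, (4.4), and Corollary 3.5 give

$$H|b|\le|A^\dagger|G\big(|b|+|Ax_0|\big)\le2(m\tau)^2H|b|.$$

The next result compares these bounds with (1.1).

**PROPOSITION 5.3.** (a) *For any rank, $\|H|b|\|_2\le\sqrt{mnr}\,\|A^\dagger\|_2\|b\|_2$.*

(b) *If $r=n$, then $H_{ji}\le\|A^\dagger(j,:)\|_2$, and*

$$\big(|A^\dagger|G(|b|+|Ax_0|)\big)_j\le2(1+\sqrt{mn})\,\|A^\dagger(j,:)\|_2\|b\|_2.$$

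(c) *Let $r=n$, $A=\Omega A_0$, and $b=\Omega b_0$, where $\Omega$ is diagonal and nonsingular. Then, with the maximum over row bases taken entrywise,*

$$H|b|\le\max_S|A_0(S,:)^{-1}|\,|b_0(S)|.$$

*Proof.* (a) By Cramer's rule, $\mathbb E|Z_{ji}|^2$ is at most the sum of the squared moduli of the minors of $A$ of order $r-1$, divided by the same sum for order $r$. These sums are elementary symmetric functions of the squared singular values, so the quotient is $\|A^\dagger\|_F^2$. Hence $H_{ji}\le\sqrt r\,\|A^\dagger\|_2$.

(b) Lemma 2.2-(b) with $v=e_j^T$ gives the first bound. With $v=A(i,:)$, it gives $G_{ik}^2\le P_{ii}$ for $i\ne k$. Thus $\|G\|_2\le1+\sqrt{mn}$. Use also $\|Ax_0\|_2\le\|b\|_2$.

(c) For each $S$, the weights cancel in $|A(S,:)^{-1}||b(S)|$. □

The gap between (1.1) and (5.1) is unbounded. In part (c), take $n\ge2$, $\Omega=\operatorname{diag}(\omega,1,\dots,1)$, and $b_0(1)\ne0$. A unit vector annihilated by the first row shows that $\|A^\dagger\|_2\ge1/\|A_0\|_2$. So $\|A^\dagger\|_2\|b\|_2\to\infty$ as $\omega\to\infty$, whereas $H|b|$ stays bounded.

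If, in addition, $A_0$ is totally nonnegative, $\omega>0$, and $b_0=e_1$, then all terms contributing to $x_0(j)$ in (2.1) have sign $(-1)^{j+1}$ or vanish. Hence $H|b|=|x_0|$. In this case (5.1) bounds the relative error of every entry of $x_0$ independently of $\omega$, while the relative bound from (1.1) tends to infinity.

## 6. Structured matrices with accurate skeletons

**Cauchy matrices.** Let $m\ge n$ and

$$a_{ij}=\frac{\omega_i\nu_j}{\zeta_i-\lambda_j},$$

where the $m+n$ complex nodes are distinct, the weights are nonzero, and all parameters are exact input data. Every set of $n$ rows is a basis. Put

$$q(\zeta)=\prod_j(\zeta-\lambda_j),\qquad d_i=\frac{\omega_i}{q(\zeta_i)},\qquad\ell_k(\zeta)=\prod_{s\in S-k}\frac{\zeta-\zeta_s}{\zeta_k-\zeta_s}.$$

Write $\sum_j\nu_jx_j/(\zeta-\lambda_j)=p(\zeta)/q(\zeta)$ with $\deg p<n$. Then $(Ax)_i=d_ip(\zeta_i)$ and $\nu_jx_j=p(\lambda_j)/q'(\lambda_j)$. Lagrange interpolation gives the classical formulas

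$$X_{ik}=\frac{d_i}{d_k}\,\ell_k(\zeta_i),\qquad Z_{jk}=\frac{\ell_k(\lambda_j)}{d_k\nu_jq'(\lambda_j)}.\tag{6.1}$$

Each entry is obtained by $O(n)$ multiplications and divisions of input data and of their differences. So Definition 2.3 holds with $\epsilon=O(n\mathtt u)$, at a cost of $O(mn^2)$ flops.

An exchange in Step 1 needs only one column of $X$. With $\pi_i=d_i\prod_{s\in S-i}(\zeta_i-\zeta_s)$, we have $X_{ik}=\pi_i/((\zeta_i-\zeta_k)\pi_k)$ for $i\notin S$. The numbers $\pi_i$ can be updated in $O(m)$ flops per exchange, and recomputing them every $n$ exchanges keeps their relative errors $O(n\mathtt u)$. Hence Algorithm 5.1 costs

$$O\big(mn^2+mn\log(1/\delta)\big)$$

flops, and Theorem 5.2 applies with $\eta=O(m\mathtt u)$. For fixed $\delta$ this is the order of the cost in [6]. If $m<n$, the skeletons are obtained from those of $A^*$.

**Vandermonde matrices.** Let $a_{ij}=\omega_i\zeta_i^{j-1}$, with $m\ge n$, distinct nodes, and nonzero weights. The formula for $X$ in (6.1) holds with $d_i=\omega_i$, and column $k$ of $Z$ contains the coefficients of $\ell_k/\omega_k$.

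For nonnegative nodes, the elementary symmetric functions in these coefficients are computed without subtractions, in $O(n^2)$ flops per column. So the accuracy and the cost are as for Cauchy matrices. For arbitrary complex nodes, the same conclusions hold if the unknowns are the values of the fitted polynomial at $n$ distinct points $\lambda_j$, because then $Z_{jk}=\ell_k(\lambda_j)/\omega_k$.

**Matrices with accurate minors.** Every entry of a skeleton is, up to sign, a quotient of minors of $A$. If all minors can be computed with relative error $\epsilon_0\le1/2$, then Definition 2.3 holds with $\epsilon=O(\epsilon_0+\mathtt u)$. Zero minors are recognized exactly, so the rank and a first pair of bases are found by bordering a nonzero minor for as long as possible.

Polynomial time algorithms for accurate minors are listed in [9, Table 1]. They cover acyclic matrices, diagonally scaled totally unimodular matrices, and total signed compound matrices. They also cover submatrices of nonsingular totally nonnegative matrices given by their bidiagonal decompositions. We do not claim Definition 2.3 for general graded or diagonally dominant matrices, or for the monomial coefficients of Vandermonde problems with nodes of both signs.

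## 7. Conclusions and future work

For matrices with accurate skeletons, a randomized algorithm replaces the normwise quantity $\|A^\dagger\|_2\|b\|_2$ of [6] by the vector $H|b|$. The bound holds for every right-hand side and every rank, and it needs only logarithmically many guard digits.

The degree of the polynomial in (5.1) is too large for that bound to certify results in double precision. We have not optimized it, and we report no numerical experiments. It remains open to find the best constant in Theorem 3.4, and to decide whether suitable bases can be found deterministically in polynomial time.
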